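\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf The Exact Order of the Minimax Regret in\\ Smooth Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When mean rewards drift smoothly, a learner can forecast them and lose less than it would under arbitrary change. Jia, Xie, Kallus and Frazier modeled this by a $k$-armed bandit whose mean rewards are $\beta$-H\"older functions of time. They proved an $\tilde O(k^{4/5}T^{3/5})$ regret bound for $\beta=2$ and conjectured the optimal exponent of $T$ for larger $\beta$. We show that for every real $\beta>0$, every H\"older constant $L\ge0$, and all $k\ge 2$ and $T$, the minimax regret in their model is
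\[
\Theta\Big(\min\Big\{T,\ \sqrt{kT}+L^{\frac1{2\beta+1}}k^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big\}\Big).
\]
There is no logarithmic factor, and the constants depend only on $\lceil\beta\rceil$. A single policy that knows neither $\beta$ nor $L$ attains all of these rates. For $\beta=2$ the rate is $k^{2/5}T^{3/5}$. The strongest earlier result, due to Suk, loses a factor $\log k\log^2T$ and assumes that the gaps to the best arm are smooth, which already fails for $\beta>1$ when two linear reward curves cross. We also determine the minimax regret, up to constants, when every arm has its own exponent and constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
A decision maker who sees only the outcome of the chosen action must pay for information by trying actions that look inferior. The multi-armed bandit is the basic model of this tension. When the environment drifts, the payment recurs, since an action that was ruled out last month may be the best one today.

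The size of the payment depends on how the drift is restricted. \citet{besbes2014} bounded the total variation of the mean rewards and found regret of order $T^{2/3}$ over $T$ rounds. \citet{jia2023} assumed instead that the mean reward of each arm $a$ has the form
\begin{equation}\label{eq:embed}
r_a(t)=\mu_a(t/T)
\end{equation}
for a $\beta$-H\"older function $\mu_a$ on $[0,1]$. For $\beta=2$ and $k$ arms, their main theorem gives regret $O(k^{4/5}T^{3/5}\log^{2/5}k\log^{2/5}T)$ when the smoothness is known. They also proved an $\Omega(T^{(\beta+1)/(2\beta+1)})$ lower bound for integer $\beta$, and conjectured that it can be matched for $\beta\ge3$.

\citet{suk2025} obtained that exponent for every $\beta>0$, with the factor $k^{\beta/(2\beta+1)}$ and without knowledge of the smoothness. However, his upper and lower bounds differ by a factor $\log k\log^2T$. His assumption is also different: it is the {\bf gaps} $\max_b r_b(t)-r_a(t)$ that must be H\"older. For $\beta>1$ this does not follow from \eqref{eq:embed}. If $\mu_1(x)=0$ and $\mu_2(x)=x-\frac12$, then the gap of arm $1$ is $(x-\frac12)_+$, which has a kink. This leaves a first question.
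\begin{center}
Q1: {\em When the mean rewards are smooth, what is the exact order of the minimax regret in the horizon, the number of arms and the H\"older constant?}
\end{center}

Removing logarithms makes a second question meaningful. In nonparametric statistics, unknown smoothness often costs a logarithmic factor, and an $\tilde O$ bound cannot tell whether this happens here.
\begin{center}
Q2: {\em Does ignorance of the smoothness cost more than a constant factor?}
\end{center}

We answer both. For H\"older exponent $\beta$ and constant $L$, the minimax regret has order
\begin{equation}\label{eq:rate}
\Phi_{\beta,L}(k,T):=\min\Big\{T,\ \sqrt{kT}+L^{\frac1{2\beta+1}}k^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big\},
\end{equation}
and one policy attains it for all $\beta$ and $L$ at once.

\subsection{Our Contributions}
\begin{enumerate}
\item {\bf Upper bounds with known smoothness.}
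\begin{enumerate}
\item {\bf An index policy that extrapolates.} The {\em Penalized Extrapolation} (PE) policy computes an optimistic polynomial forecast for each arm by linear programming. Its analysis uses the fact that samples arrive in time order (Lemma~\ref{lem:key}).
\item {\bf The optimal rate for every $\beta$.} The PE policy has regret $O(\Phi_{\beta,L})$ (Theorem~\ref{thm:known}). For $\beta=2$ this replaces $k^{4/5}$ by $k^{2/5}$ and removes both logarithms. For $\beta\ge3$ it proves the conjecture of \citet{jia2023} in their own model, with the optimal power of $k$. That power is out of reach of comparisons with switching sequences of arms (Remark~\ref{rem:switch}).
\item {\bf Arms of unequal smoothness.} The same theorem allows a separate exponent and constant for each arm.
\end{enumerate}
\item {\bf Upper bounds with unknown smoothness.}
\begin{enumerate}
\item {\bf Adaptation costs a constant.} Our main result (Theorem~\ref{thm:main}) gives a policy that knows only $k$ and $T$ and has regret $O(\Phi_{\beta,L})$ for all $\beta>0$ and $L\ge0$. It needs no upper bound on $\beta$. On stationary instances its regret is $O(\sqrt{kT})$.
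\item {\bf Smooth gaps.} As a by-product, we remove the factor $\log k\log^2T$ in the model of \citet{suk2025} whenever $L\ge(k/T)^{1/4}$ (Corollary~\ref{cor:gap}).
\end{enumerate}
\item {\bf Lower bounds.} We prove a matching lower bound for all parameter values, including arms of unequal smoothness (Theorem~\ref{thm:lb}).
\end{enumerate}

\section{Formulation}\label{sec:formulation}
There are $k\ge2$ arms and a known horizon $T\ge1$. The reward vectors $(Z_a^t)_{a\in[k]}$ are independent across rounds $t\in[T]$. The mean $r_a(t)=\E Z_a^t$ lies in $[-1,1]$, and the noise is $1$-subgaussian: $\E e^{y(Z_a^t-r_a(t))}\le e^{y^2/2}$ for all $y\in\R$. In round $t$, a {\it policy} picks an arm $A_t$, using its past observations and private randomness, and observes $Y_t=Z^t_{A_t}$.

We write $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant, and $C_d$ denotes a constant that depends only on $d$. Both may change from line to line.

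\subsection{The H\"older Class}
\begin{definition}[H\"older Class]\label{def:holder}
Let $\beta>0$, $L\ge0$ and $d=\lceil\beta\rceil$. A function $f:[0,1]\to\R$ belongs to $\Sigma(\beta,L)$ if it has $d-1$ derivatives and, for all $x,y$,
\[
\text{(i) } |f^{(d-1)}(x)-f^{(d-1)}(y)|\le L|x-y|^{\beta-d+1},\qquad
\text{(ii) } |f(x)-f(y)|\le L|x-y|^{\min\{\beta,1\}}.
\]
\end{definition}

For integer $\beta$ this is the class of \citet{jia2023}. Our upper bounds use (ii) only through $|f(x)-f(y)|\le L$. Thus (ii) may be dropped if $f$ takes values in $[-1,1]$ and $L\ge2$.

\begin{definition}[H\"older Families]
Given $\boldsymbol\beta=(\beta_a)$ and $\mathbf L=(L_a)$, the family $\Sigma_k(\boldsymbol\beta,\mathbf L)$ consists of the instances that satisfy \eqref{eq:embed} with $\mu_a\in\Sigma(\beta_a,L_a)$ for each $a\in[k]$. We write $\Sigma_k(\beta,L)$ when all arms share the same parameters.
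\end{definition}

\subsection{The Regret}
Let $r^*(t)=\max_ar_a(t)$, and let $\Delta_a(t)=r^*(t)-r_a(t)\in[0,2]$ be the {\it gap} of arm $a$.

\begin{definition}[Regret]
The regret of a policy $A$ on an instance $r$ is $\Reg(A,r)=\E\sum_{t=1}^T\Delta_{A_t}(t)$. For a family $\mathcal F$, put $\Reg(A,\mathcal F)=\sup_{r\in\mathcal F}\Reg(A,r)$. The {\it minimax regret} of $\mathcal F$ is $\inf_A\Reg(A,\mathcal F)$.
\end{definition}

Describing a function in $\Sigma(\beta,L)$ to accuracy $\eps$ takes about $1+(L/\eps)^{1/\beta}$ parameters, and learning one parameter takes about $\eps^{-2}$ samples. Our bounds involve the accuracy at which these samples use up the horizon.

\begin{definition}[Critical Accuracy]\label{def:critical}
The {\it critical accuracy} $\eps_*$ of $\Sigma_k(\boldsymbol\beta,\mathbf L)$ is the unique positive solution of
\[
\eps^2T=\sum_{a=1}^k\Big(1+(L_a/\eps)^{1/\beta_a}\Big).
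\]
\end{definition}

For $\Sigma_k(\beta,L)$, put $\eps_0=\max\{\sqrt{k/T},\,L^{1/(2\beta+1)}(k/T)^{\beta/(2\beta+1)}\}$. Then $\eps_0\le\eps_*\le\sqrt2\,\eps_0$, so $T\min\{1,\eps_*\}$ is within a factor $2$ of $\Phi_{\beta,L}(k,T)$.

\section{Related Work}\label{sec:related}
We discuss smoothness in time, non-smooth change, smoothness in other variables, and the sources of our techniques.

\medskip\noindent{\bf Smoothness in Time.}
The closest papers are \citet{jia2023} and \citet{suk2025}. The expression \eqref{eq:rate} appears in the latter, as a lower bound for smooth gaps and as an upper bound up to logarithms. That upper bound rests on the existence of one arm that stays nearly optimal over a long interval. Smooth mean rewards do not guarantee such an arm. Earlier, \citet{manegueu2021} treated piecewise polynomial means and H\"older means with $\beta\le1$. \citet{akhtar2026} extended the smooth-gap model to a continuum of arms. Their bounds carry logarithms, and their upper bound stops improving at $\beta=2$.

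\medskip\noindent{\bf Non-smooth Change.}
For a known variation budget, \citet{wei2021ucb} attained the order of the lower bound of \citet{besbes2014} without logarithms. This covers $\beta=1$ with known $L$. Against sequences of arms with $S$ constant pieces, regret $\tilde O(\sqrt{kST})$ is achievable when $S$ is known \citep{auer2002}. It remains achievable when $S$ is unknown and the adversary is oblivious \citep{zhang2026}. Adaptation to unknown change in stochastic bandits was developed by \citet{auer2019}, \citet{wei2021master} and \citet{suk2022}, among others, in each case up to logarithms.

\medskip\noindent{\bf Smoothness in Contexts and Actions.}
Local polynomials are used by \citet{hu2022} for smooth contextual bandits, and by \citet{liu2021}, together with optimism, for smooth continuum-armed bandits. \citet{gur2022} showed that adaptation to smoothness in the context is impossible in general.

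\medskip\noindent{\bf Sources of the Techniques.}
Our confidence radii are calibrated to the target accuracy, as in the MOSS policy of \citet{audibert2009}. Constraining local averages at all scales is familiar from multiscale inference \citep{dumbgen2001}. Lemma~\ref{lem:key} is a count in the spirit of the eluder dimension \citep{russo2013}, and its proof adapts the determinant argument for barycentric spanners \citep{awerbuch2008}.

The architecture of Section~\ref{sec:adaptive} follows \citet{zhang2026}: a fair coin separates learning rounds from challenge rounds, challengers live on dyadic intervals, and accumulated evidence triggers a restart. Randomly scheduled copies of a base policy come from \citet{auer2019} and \citet{wei2021master}. Stopping a trial when its budget runs out comes from \citet{jia2023}. What we add there is a scoring rule and an analysis that lose only a constant factor.

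\section{Lower Bounds}\label{sec:lb}
\begin{theorem}[Lower Bound]\label{thm:lb}
Let $d=\max_a\lceil\beta_a\rceil$. There is $c_d>0$, depending only on $d$, such that every policy $A$ satisfies
\[
\Reg\big(A,\Sigma_k(\boldsymbol\beta,\mathbf L)\big)\ge c_d\,T\min\{1,\eps_*\}.
\]
\end{theorem}

As in \citet{jia2023} and \citet{suk2025}, the hard instances are strings of smooth bumps. Since our arms may have different time scales, we cannot hide one good arm in each of a common set of epochs. We give each arm its own grid instead. Each bump points upward independently, with a probability inversely proportional to its width. A good arm then exists a constant fraction of the time, but the cost of testing a bump cancels most of the expected gain. The proof is in Appendix~\ref{app:lb}.

\section{Upper Bounds with Known Smoothness}\label{sec:known}
For later use, we analyze policies under a slightly more general protocol. A policy is {\it run on} $(I,\mathcal A)$, where $I\subseteq[T]$ is an interval and $\mathcal A\subseteq I$ is a deterministic set of {\it active} rounds. The policy starts at the first round of $I$ and recommends an arm $A_t$ in every round of $I$. After doing so, it learns whether $t\in\mathcal A$. Only in that case does it {\it pull} the arm and see the reward. In this section we put $n=|I|$ and number the rounds of $I$ as $1,\dots,n$.

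\subsection{The Penalized Extrapolation Policy}
The parameters are an integer $d\ge1$, an accuracy $\eps\in(0,1]$, and, for each arm, an epoch length $H_a\in[T]$ and a number $Q_a\ge3$. We describe the index of one arm and omit the subscript $a$.

{\it Epoch} $i$ consists of the rounds in $((i-1)H,iH]$. During epoch $i$ we measure time by the coordinate $x_i(s)=s/H-(i-1)$, which maps epoch $i-g$ into $(-g,1-g]$. A polynomial is {\it admissible} if its degree is less than $d$ and its non-constant coefficients are at most $Q\eps$ in absolute value.

\begin{definition}[Blocks and Radii]
For $b\in\{1,2,4,\dots\}$ and an integer $m\ge1$, the {\it block} $B(i,b,m)$ is the set of rounds of pulls number $(m-1)b+1,\dots,mb$ of the arm within epoch $i$. It is {\it complete} once all $b$ pulls have been made. Its {\it radius} is
\[
\rho(b,m)=2\sqrt{\frac{\log(2m\kappa_b)}{b}},\qquad\text{where }\kappa_b=\max\Big\{b\eps^2,\frac1{b\eps^2}\Big\}.
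\]
\end{definition}

Let $\bar Y_B$ be the average reward on a complete block $B$. During epoch $i$, let $\langle p\rangle_B$ be the average of $p(x_i(s))$ over $s\in B$.

\begin{definition}[Index]\label{def:index}
Let $t$ be a round of epoch $i$. A pair $(p,z)$, with $p$ admissible and $z\ge0$, is {\it feasible} if
\begin{equation}\label{eq:feasible}
|\langle p\rangle_B-\bar Y_B|\le(1+g)^d\big(z+\rho(b,m)\big)
\end{equation}
for every block $B=B(i-g,b,m)$, $g\ge0$, completed before round $t$. The {\it index} is
\[
U(t)=\min\Big\{1,\ \sup_{(p,z)\text{ feasible}}\big[p(x_i(t))-2dz\big]\Big\}.
\]
\end{definition}

The supremum is a linear program in $d+1$ variables. It is always feasible, and it may be infinite. The factor $(1+g)^d$ discounts old data. The slack $z$ lets the forecast violate the radii at a price. Because of this slack, the radii need not hold with high probability, and no $\log T$ enters them.

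\begin{algorithm}[h]
\caption{Penalized Extrapolation Policy $\mathrm{PE}(d,\eps,(H_a),(Q_a))$}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State Compute the index $U_a(t)$ of every arm \Comment{Definition~\ref{def:index}}
\State Recommend the first arm $A_t$ that maximizes $U_a(t)$
\If{$t$ is active} pull $A_t$ and record $Y_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A Generic Bound and the Optimal Rate}
The analysis needs only a local approximation property.

\begin{definition}[Regular Arm]
For given parameters, an arm is {\it $\alpha$-regular} if for every epoch $i$ there is an admissible polynomial $p_i^*$ such that $|r(s)-p_i^*(x_i(s))|\le\alpha(1+g)^d$ for all $g\ge0$ and all rounds $s$ of epoch $i-g$.
\end{definition}

\begin{lemma}[Smooth Arms Are Regular]\label{lem:taylor}
Let $\mu\in\Sigma(\beta,L)$ and $\gamma_d=2(2d^2)^d$. For any parameters, the arm is $L$-regular. If $d\ge\beta$ and $Q\eps\ge\gamma_dL$, then it is $L(H/T)^\beta$-regular.
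\end{lemma}
\begin{proof}
A constant polynomial gives the first claim. For the second, let $y_0\in[0,1]$ be the normalized time at which $x_i$ vanishes. Let $P$ be the Taylor polynomial of $\mu$ at $y_0$ of degree $\lceil\beta\rceil-1$, so that $|\mu(y)-P(y)|\le L|y-y_0|^\beta$. On epoch $i-g$ we have $|y-y_0|\le(1+g)H/T$. Hence $p_i^*(x)=P(y_0+xH/T)$ has the required accuracy.

Also $|P-\mu(y_0)|\le2L$ on $[0,1]$. Markov's polynomial inequality states that $\|q'\|_\infty\le2(\deg q)^2\|q\|_\infty$ on $[0,1]$. It gives $|P^{(j)}(y_0)|\le\gamma_dL$ for $j\ge1$. Since $H\le T$, the polynomial $p_i^*$ is admissible.
\end{proof}

\begin{proposition}[Generic Upper Bound]\label{prop:pe}
There is a constant $K_d\ge1$, depending only on $d$, with the following property. If every arm is $\alpha$-regular, then the PE policy run on $(I,\mathcal A)$ satisfies
\[
\E\sum_{t\in\mathcal A}\big(\Delta_{A_t}(t)-6d\alpha\big)_+\le K_d\left[\eps n+\frac1\eps\sum_{a=1}^k\Big(\frac n{H_a}+\log^8Q_a\Big)\right].
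\]
\end{proposition}

The policy does not know $\alpha$. The logarithm is paid once per arm rather than once per epoch, and tuning absorbs it.

\begin{theorem}[Optimal Regret, Known Smoothness]\label{thm:known}
Let $d=\max_a\lceil\beta_a\rceil$. With suitable parameters,
\[
\Reg\big(\mathrm{PE},\Sigma_k(\boldsymbol\beta,\mathbf L)\big)\le C_d\,T\min\{1,\eps_*\}.
\]
\end{theorem}
\begin{proof}
Regret never exceeds $2T$, so assume $\eps_*<1$. Put $\eps=\eps_*$ and $\chi_a=(L_a/\eps)^{1/\beta_a}$, so that $\sum_a(1+\chi_a)=\eps^2T\le T$. Choose
\[
H_a=\lfloor T/(1+\chi_a)\rfloor\ge1,\qquad Q_a=3+\gamma_dL_a/\eps\le3+\gamma_d(1+\chi_a)^d.
\]
By Lemma~\ref{lem:taylor}, every arm is $\eps$-regular. Moreover, $T/H_a+\log^8Q_a\le C_d(1+\chi_a)$. Proposition~\ref{prop:pe} with $\mathcal A=I=[T]$ now bounds the regret by $C_d\eps T$.
\end{proof}

The main difficulty in Proposition~\ref{prop:pe} is that the other arms decide when a given arm is pulled. Its samples may be tightly clustered, and extrapolation from clustered samples is unstable. The next lemma shows that this instability is rare. For a finite set $S\subset\R$, write $\langle q\rangle_S$ for the average of $q$ on $S$.

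\begin{lemma}[Key Lemma: Extrapolation Rarely Fails]\label{lem:key}
Let $S_1,\dots,S_m\subset(0,1]$ be finite nonempty sets with $\max S_j<\min S_{j+1}$, and let $M\ge1$. Call $j$ {\em exceptional} if some polynomial $q$ of degree less than $d$ satisfies
\[
\sup_{[-d,1]}|q|\le M,\qquad|\langle q\rangle_{S_l}|\le1\ \text{ for all }l<j,\qquad\max_{x\in S_j}|q(x)|>2d.
\]
Then at most $1+2d\log_2(d^dM)$ indices are exceptional.
\end{lemma}
\begin{proof}
Identify polynomials with their coefficient vectors. Let $\phi(x)=(1,x,\dots,x^{d-1})$, and let $v_l$ be the average of $\phi$ on $S_l$. Let $V_j$ be the largest absolute determinant of $d$ vectors from the list
\[
\phi(-1)/M,\ \dots,\ \phi(-d)/M,\ v_1,\ \dots,\ v_{j-1}.
\]
The Vandermonde formula and Hadamard's inequality give $M^{-d}\le V_1\le\dots\le V_{m+1}\le d^{d^2}$.

Suppose that $j<m$ is exceptional, with witnesses $q$ and $x\in S_j$. Let $w_1,\dots,w_d$ attain $V_j$, and let $\ell_1,\dots,\ell_d$ be the dual basis of polynomials. Then $q=\sum_h(q\cdot w_h)\ell_h$ with $|q\cdot w_h|\le1$. So $|\ell_h(x)|>2$ for some $h$.

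The polynomial $\ell_h$ is orthogonal to the other $d-1$ basis vectors. Each of them forces a root, either at one of $-1,\dots,-d$ or in the convex hull of some $S_l$ with $l<j$. These $d-1$ roots are distinct and lie to the left of $x$, and there can be no others. Hence $\ell_h$ has constant sign and nondecreasing modulus on $[x,\infty)$.

It follows that $|\ell_h\cdot v_{j+1}|>2$. By Cramer's rule, replacing $w_h$ with $v_{j+1}$ more than doubles the absolute determinant, so $V_{j+2}>2V_j$. Thus there are at most $d\log_2(d^dM)$ exceptional indices $j<m$ of each parity.
\end{proof}

We apply the lemma to the blocks of each size in each epoch. There, $M$ measures the uncertainty inherited from earlier epochs. It is large only if the arm has been neglected for many epochs, so $\log M$ is bounded on average. Appendix~\ref{app:pe} gives the full proof of Proposition~\ref{prop:pe}.

\begin{remark}[Switching Bounds Do Not Suffice]\label{rem:switch}
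Let $T=k^6$ and $\mu_a(x)=\frac12x^2-\frac12(x-a/k)^2$. These functions are affine and lie in $\Sigma(\beta,1)$ for every $\beta$. Holding one arm for $n$ consecutive rounds loses at least $(n^3-n)/(24T^2)-n/(2k^2)$. By convexity, a sequence of arms with $S\le k/5$ constant pieces loses at least $T/(2k^2)=T^{2/3}/2$. If $S>k/5$, then $\sqrt{kST}\ge T^{2/3}/\sqrt5$. So adding $\sqrt{kST}$ to the loss of the best $S$-piece sequence always gives $\Omega(T^{2/3})$. Theorem~\ref{thm:known} gives $O(T^{(7\beta+6)/(12\beta+6)})$ on all of $\Sigma_k(\beta,1)$, which is polynomially smaller for every $\beta>2$.
\end{remark}

\section{Upper Bounds with Unknown Smoothness}\label{sec:adaptive}
We now try differently tuned policies one after another. The current one is the {\it incumbent}, and the rounds for which it serves form its {\it tenure}. On a few random windows we compare it with a {\it challenger}, and we dismiss it once these comparisons indicate large regret.

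\subsection{The Budgeted Audit Policy}
For $j\ge1$, let $\eta_j=2^j\sqrt{k/T}$. Let $m_j$ be the least member of $\{1,2,4,\dots\}$ that is at least $j^9k/\eta_j^2=j^94^{-j}T$. Put
\[
\theta_j=2\eta_jm_j,\qquad\omega_j=j^{-3},\qquad p_j=2^{-j}\omega_j.
\]
For $j\ge21$, the lengths $m_j$ are nonincreasing and at most $T$.

\begin{definition}[Library]
A {\it library} consists of integers $j_0(d)\ge\max\{d,21\}$ for $d\ge1$, and a policy $\pi_{d,j}$ for each $d\ge1$ and $j\ge j_0(d)$. We call such a pair $(d,j)$ a {\it type}.
\end{definition}

One should think of $\pi_{d,j}$ as aiming for regret $\eta_j$ per round.

\begin{definition}[Audits]
Suppose that a tenure begins in round $u$. For every type $(d,j)$ with $\eta_j\le2$, cut $[u,T]$ into consecutive {\it windows} of $m_j$ rounds, starting at $u$ and ignoring a shorter remainder. An {\it audit} is a type together with one of its windows. Each audit is {\it marked} independently with probability $p_j$. A marked audit has a balance $X$, initially $0$, and a challenger, which is a fresh copy of $\pi_{d,j}$ started at the beginning of the window. The audit is {\it solvent} while $X>-2\theta_j$.

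The {\it owner} of a round is the marked audit containing it that has the largest $j$, with ties going to the largest $d$. A round in no marked audit has no owner.
\end{definition}

Ownership depends only on the marks, and not on solvency. Algorithm~\ref{alg:ba} states the policy. It ends after round $T$.

\begin{algorithm}[h]
\caption{Budgeted Audit Policy (BA)}\label{alg:ba}
\begin{algorithmic}[1]
\For{each type $(d_0,i)$, in increasing order of $d_0+i$ and then of $d_0$}
\State Start the incumbent $\pi_{d_0,i}$ in the next unplayed round $u$
\State Draw fresh marks, and set the score $S_{d,j}$ of every type to $0$
\For{$t=u,u+1,\dots$}
\State Toss a fair coin $c_t\in\{0,1\}$
\If{$c_t=1$} follow the incumbent and show it the reward
\ElsIf{$t$ has a solvent owner} follow its challenger and show it the reward
\Else{} follow the incumbent and discard the reward
\EndIf
\If{$t$ has a solvent owner} add $(1-2c_t)Y_t$ to its balance $X$
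\EndIf
\For{each marked audit, of type $(d,j)$, whose window ends at $t$}
\State $S_{d,j}\gets S_{d,j}+\min\{(X-\theta_j)_+/p_j,\ \omega_j\eta_iT\}$
\EndFor
\If{some score exceeds $20\eta_iT$} dismiss the incumbent and leave the loop over $t$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The incumbent is active exactly when $c_t=1$, so its recommendations do not depend on the audits. The budget $2\theta_j$ limits the harm that a badly tuned challenger can do. Each type keeps a separate score, since a sum of scores could count the same regret once for every window length.

\subsection{The Main Upper Bound}
\begin{proposition}[Generic Upper Bound, Unknown Smoothness]\label{prop:ba}
Fix an instance, a library, a type $(d^*,j^*)$ and an integer $\lambda\ge1$. Suppose that the following hold for runs on every $(I,\mathcal A)$.
\begin{enumerate}
\item[{\rm(H1)}] For every $j\ge j^*$, the policy $\pi_{d^*,j}$ satisfies $\E\sum_{t\in\mathcal A}\Delta_{A_t}(t)\le\eta_j\max\{|I|,m_j\}$.
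\item[{\rm(H2)}] For every type $(d,j)$, the policy $\pi_{d,j}$ satisfies $\E\sum_{t\in\mathcal A}(\Delta_{A_t}(t)-\eta_{\lambda j^*+d})_+\le\eta_jT$.
\end{enumerate}
Then the BA policy has regret at most $C_\lambda2^{d^*+j^*}\sqrt{kT}$.
\end{proposition}

Hypothesis (H1) says that part of the library is correctly tuned. Hypothesis (H2) says that even the incorrectly tuned policies rarely make very large mistakes. The proof is in Appendix~\ref{app:ba}. It shows that a correct incumbent usually survives, and that $O(\lambda)$ window lengths suffice to expose the regret of any incumbent.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $k\ge2$ and $T\ge1$ there is a policy $A^\star$, depending only on $k$ and $T$, such that for every $\beta>0$ and $L\ge0$,
\[
c_\beta\,\Phi_{\beta,L}(k,T)\le\inf_A\Reg\big(A,\Sigma_k(\beta,L)\big)\le\Reg\big(A^\star,\Sigma_k(\beta,L)\big)\le C_\beta\,\Phi_{\beta,L}(k,T).
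\]
The constants $c_\beta,C_\beta>0$ depend only on $\lceil\beta\rceil$.
\end{theorem}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:lb}. For the last, let $A^\star$ be the BA policy with the following library.

\medskip\noindent{\bf The library.} Choose $j_0(d)\ge\max\{d,21\}$, depending only on $d$, so that all $j\ge j_0(d)$ satisfy $2^j\ge8K_d$ and $32K_d^2\log^8(4^{dj})\le j^9$. If $\eta_j>2$, let $\pi_{d,j}$ always recommend arm $1$. It satisfies (H1) and (H2) trivially. Otherwise, let $\pi_{d,j}$ be the PE policy with parameter $d$ and
\[
\eps=\frac{\eta_j}{8K_d},\qquad H_a=H=\lceil k/\eps^2\rceil,\qquad Q_a=Q=4^{dj}.
\]
Then $H\le T$ and $H/T\le128K_d^24^{-j}$. If all arms are $\alpha$-regular, Proposition~\ref{prop:pe} gives
\begin{equation}\label{eq:library}
\E\sum_{t\in\mathcal A}\big(\Delta_{A_t}(t)-6d\alpha\big)_+\le\frac{\eta_j|I|}4+\frac{8K_d^2k\log^8Q}{\eta_j}\le\frac{\eta_j}2\max\{|I|,m_j\}.
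\end{equation}

\medskip\noindent{\bf The hypotheses.} Fix an instance in $\Sigma_k(\beta,L)$ and put $d^*=\lceil\beta\rceil$. Define
\[
J=\max\big\{12d^*(128K_{d^*}^2)^{d^*},\ 8K_{d^*}\gamma_{d^*}\big\},
\]
and let $j^*$ be the least $j\ge j_0(d^*)$ such that
\begin{equation}\label{eq:jstar}
4^{\beta j}\eta_j\ge JL.
\end{equation}
For a type $(d^*,j)$ with $j\ge j^*$ and $\eta_j\le2$, we have $Q\eps\ge\gamma_{d^*}L$. By Lemma~\ref{lem:taylor}, we may take $\alpha=L(H/T)^\beta$ in \eqref{eq:library}. Then \eqref{eq:jstar} gives $6d^*\alpha\le\eta_j/2$, and (H1) follows.

For an arbitrary type $(d,j)$ with $\eta_j\le2$, we may take $\alpha=L$. With $\lambda=2d^*+1$,
\[
\eta_{\lambda j^*+d}=2^d4^{d^*j^*}\eta_{j^*}\ge2^dJL\ge6dL.
\]
So \eqref{eq:library} also gives (H2).

\medskip\noindent{\bf The rate.} By minimality, $2^{j^*}\le2^{j_0(d^*)}+2\big(JL\sqrt{T/k}\big)^{1/(2\beta+1)}$. Proposition~\ref{prop:ba} and the trivial bound $2T$ complete the proof.
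\end{proof}

A different library handles smooth gaps. The proof is in Appendix~\ref{app:gap}.

\begin{corollary}[Smooth Gaps]\label{cor:gap}
There is a policy, depending only on $k$ and $T$, with the following guarantee for all $\beta>0$ and $L\ge(k/T)^{1/4}$. Suppose that rewards lie in $[0,1]$ and that $\Delta_a(t)=f_a(t/T)$, where each $f_a$ satisfies condition {\rm(i)} of Definition~\ref{def:holder}. Then the regret is at most $C_\beta\Phi_{\beta,L}(k,T)$.
\end{corollary}

This matches the $\Omega(\Phi_{\beta,L})$ lower bound that \citet[Theorem 1]{suk2025} proved for that model.

\section{Conclusions and Future Directions}
We determined the minimax regret of bandits with H\"older mean rewards, up to factors that depend only on $\lceil\beta\rceil$, and showed that it is attainable without knowing the smoothness. Our constants are large, and we have not tried to optimize them. Their true growth in $\beta$ is open, and it matters for classes such as the analytic functions. For arms of unequal smoothness, our optimal policy uses the parameters of each arm. We leave open how much is lost when the learner does not know which arms are the rough ones.

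\appendix

\section{Proof of Theorem \ref{thm:lb}: The Lower Bound}\label{app:lb}
Let $\eps=\min\{1,\eps_*\}$ and $\chi_a=(L_a/\eps)^{1/\beta_a}$, so that $\sum_a(1+\chi_a)\ge\eps^2T$. Let $\delta=c\eps$, where $c\in(0,\frac14]$ will depend only on $d$. Rewards are Gaussian with variance $1$.

\medskip\noindent{\bf The grids.}
Put $\bar D_a=\max\{1,\lceil\chi_a\rceil\}\ge(1+\chi_a)/2$, and label the arms so that $\bar D_k$ is smallest. Then $\sum_{a<k}\bar D_a\ge\eps^2T/4$. We can therefore choose integers $0\le D_a\le\bar D_a$ with $D_k=0$ and
\[
\sum_aD_a=D:=\lceil\eps^2T/4\rceil.
\]
If $D_a\ge2$, then $D_a\le2\chi_a$ and $D_a\le D\le T/2$.

Arms with $D_a=0$ have mean $0$. For every other arm, cut $(0,1]$ into $D_a$ equal half-open {\it cells}. Each cell contains at most $2T/D_a$ of the points $t/T$. Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. If $D_a\ge2$, let $\psi_a(x)=\psi(D_ax-i+1)$ on cell $i$. If $D_a=1$, let $\psi_a\equiv1$. In both cases $\sum_t\psi_a(t/T)\ge T/4$. In the first case, this follows from $D_a\lfloor T/(2D_a)\rfloor\ge T/4$.

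\medskip\noindent{\bf The random instance.}
On each cell of arm $a$, independently, set $\mu_a=\delta\psi_a$ with probability $q_a=D_a/(4D)$, and $\mu_a=-\delta\psi_a$ otherwise. Note that $\sum_aq_a=\frac14$.

If $D_a\le1$, then $\mu_a$ is constant. Otherwise $\mu_a(x)=\delta F(D_ax)$, where $F$ and its first $d$ derivatives are bounded by $C_d$. Each of $F,\dots,F^{(d-1)}$ is then H\"older continuous with constant $2C_d$, for every exponent in $(0,1]$. So both conditions of Definition~\ref{def:holder} hold with constant $2C_d\delta D_a^{\beta_a}\le2^{d+1}C_dcL_a$. For small $c$, every realization lies in $\Sigma_k(\boldsymbol\beta,\mathbf L)$.

\medskip\noindent{\bf The benchmark.}
Since arm $k$ has mean $0$, we always have $r^*(t)\ge0$. Considering the disjoint events that exactly one arm has a positive sign in round $t$, we get
\[
\E\sum_tr^*(t)\ge\sum_t\sum_{a:D_a\ge1}\frac34\,q_a\,\delta\,\psi_a(t/T)\ge\frac{3\delta T}{64}.
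\]

\medskip\noindent{\bf The learner.}
Fix a cell $W$ of arm $a$, and let $N=\sum_{t/T\in W}\psi_a(t/T)\one\{A_t=a\}\le2T/D_a$. Let $\Prob_\pm$ be the law of the history given the sign of this cell, and put $y=\E_-N$. Apply the chain rule for relative entropy with the other signs fixed, and then use joint convexity. This gives $\mathrm{KL}(\Prob_-,\Prob_+)\le2\delta^2y$. By Pinsker's inequality, $\E_+N\le y+(2T/D_a)\delta\sqrt y$.

The expected reward collected from the cell is therefore
\[
\delta\big[q_a\E_+N-(1-q_a)y\big]\le\delta\Big[\frac{\delta T}{2D}\sqrt y-\frac y2\Big]\le\frac{\delta^3T^2}{8D^2}.
\]
There are $D\ge\eps^2T/4$ cells, so the total is at most $c^2\delta T/2\le\delta T/32$. The average regret is thus at least $\delta T/64$. \hfill$\square$

\section{Proof of Proposition \ref{prop:pe}: The PE Policy}\label{app:pe}
Until the last subsection we consider one $\alpha$-regular arm. It has $D=\lceil n/H\rceil$ epochs and is pulled $N_i$ times in epoch $i$. Sums over $b$ range over powers of two. We will use the geometric sum $\sum_b\kappa_b^{-1/8}\le C$.

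\subsection{Preliminaries: The Noise}
For each block $B=B(i,b,m)$, complete or not, let $\xi_B=b^{-1}\sum_{s\in B}(Y_s-r(s))$. For epoch $i$, define
\[
z_i=\sup\Big(\frac{|\xi_B|}{1+g}-\rho(b,m)\Big)_+,\qquad
\zeta_i=\max\Big\{1,\ \sup\frac{|\xi_B|}{(1+g)\rho(b,m)}\Big\},
\]
where both suprema are over all blocks $B=B(i-g,b,m)$ with $g\ge0$.

\begin{lemma}[Noise Bounds]\label{lem:noise}
For every $i$, we have $\E z_i\le C\eps$ and $\E\zeta_i^8\le C$.
\end{lemma}
\begin{proof}
Whether $s\in B$ is determined before $Y_s$ is drawn, and $B$ has at most $b$ elements. The exponential supermartingale therefore gives $\Prob(|\xi_B|>y)\le2e^{-by^2/2}$. Write $\rho=\rho(b,m)$, so that $b\rho^2/2=2\log(2m\kappa_b)$. For $y\ge0$ we obtain
\begin{equation}\label{eq:tail}
\Prob\big(|\xi_B|>(1+g)(\rho+y)\big)\le2\cdot4^{-(1+g)}m^{-2}\kappa_b^{-2}e^{-by^2/2}.
\end{equation}
Integrate over $y$, use $b^{-1/2}\le\eps\kappa_b^{1/2}$, and sum over $g,m,b$. This proves the first bound. Substituting $\rho y$ for $y$ in \eqref{eq:tail} and summing gives $\Prob(\zeta_i>1+y)\le C4^{-y^2}$, which proves the second.
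\end{proof}

\subsection{Underestimation}
\begin{lemma}[Lower Bound on the Index]\label{lem:under}
In every round $t$ of epoch $i$, we have $r(t)-U(t)\le(2d+1)\alpha+2dz_i$.
\end{lemma}
\begin{proof}
For a complete block $B=B(i-g,b,m)$,
\[
|\langle p_i^*\rangle_B-\bar Y_B|\le\alpha(1+g)^d+|\xi_B|\le(1+g)^d\big(\alpha+z_i+\rho(b,m)\big).
\]
So $(p_i^*,\alpha+z_i)$ is feasible, and its value is at least $r(t)-\alpha-2d(\alpha+z_i)$. This lower bound is at most $1$, so it survives the truncation of the index.
\end{proof}

\subsection{Overestimation}
Fix $b$, and call epoch $i$ {\it $b$-full} if $N_i\ge b$. For a $b$-full epoch $i$ we define $M_{i,b}$ in one of two ways.
\begin{enumerate}
\item[(a)] If at least $2d$ earlier epochs are $b$-full, let $i-G_{i,b}$ be the $2d$-th most recent of them, and put $M_{i,b}=d(1+G_{i,b})^{2d}$.
\item[(b)] Otherwise, put $M_{i,b}=1+4d^dQ$.
\end{enumerate}
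Let $\Gamma_{i,b}=2+2d\log_2(d^dM_{i,b})$ if epoch $i$ is $b$-full, and $\Gamma_{i,b}=1$ if it is not.

Case (b) occurs at most $2d$ times. In case (a), the distance between two consecutive $b$-full epochs contributes to at most $2d$ of the numbers $G_{i,b}$, so these numbers sum to at most $2dD$. Since $\Gamma_{i,b}^8\le C_dG_{i,b}$ in case (a), every sample path satisfies
\begin{equation}\label{eq:amortize}
\sum_{i=1}^D\Gamma_{i,b}^8\le C_d(D+\log^8Q)\qquad\text{for every }b.
\end{equation}

In a $b$-full epoch $i$, apply Lemma~\ref{lem:key} with $M=M_{i,b}$ to the images under $x_i$ of the nonempty blocks $B(i,b,1),B(i,b,2),\dots$. The last of these may be incomplete. Call a pull {\it $b$-good} if its block is neither the first nor exceptional. In an epoch that is not $b$-full, no pull is $b$-good. In both cases,
\begin{equation}\label{eq:notgood}
\text{at most $b\,\Gamma_{i,b}$ pulls of epoch $i$ are not $b$-good.}
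\end{equation}
Below we use the formula for $\rho(b,m)$ with real $m\ge1$ as well.

\begin{lemma}[Upper Bound on the Index]\label{lem:good}
If the pull in round $t$ of epoch $i$ is $b$-good, then
\[
U(t)-r(t)\le(2d+1)\alpha+2d\eps+4d\,\zeta_i\,\rho(b,N_i/b).
\]
\end{lemma}
\begin{proof}
Let $(p,z)$ be feasible in round $t$. Put
\[
\sigma=z+\alpha+\eps+2\zeta_i\rho(b,N_i/b),\qquad q=(p-p_i^*)/\sigma.
\]
By \eqref{eq:feasible}, regularity and the definition of $\zeta_i$, we have $|\langle q\rangle_B|\le(1+g)^d$ for every block $B=B(i-g,b,m)$ with $m\le N_i/b$ that was completed before $t$. This covers the earlier blocks of size $b$ in epoch $i$. It also covers the first block of size $b$ in each earlier $b$-full epoch. By the intermediate value theorem, the convex hull of each such block, in the coordinate $x_i$, contains a point where $|q|\le(1+g)^d$.

We claim that $|q|\le M_{i,b}$ on $[-d,1]$. In case (a), write $G=G_{i,b}\ge2d$, and take every second one of the $2d$ most recent earlier $b$-full epochs. They supply $d$ points of $[-G,0]$, at mutual distance at least $1$, where $|q|\le(1+G)^d$. The Lagrange basis polynomials of these points are bounded by $(1+G)^{d-1}$ on $[-G,1]$, and the claim follows.

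In case (b), the first block of epoch $i$ is complete, so $|q|\le1$ at some point of $(0,1]$. Since $\sigma\ge\eps$, the non-constant coefficients of $q$ are at most $2Q$ in absolute value. Hence $|q(x)-q(0)|\le2d^dQ$ on $[-d,1]$, and the claim follows again.

The block containing $t$ is not exceptional, so $q(x_i(t))\le2d$. Therefore
\[
p(x_i(t))-2dz\le p_i^*(x_i(t))+2d(\sigma-z)\le r(t)+\alpha+2d(\sigma-z).
\]
The right side does not depend on $(p,z)$, and taking the supremum proves the lemma.
\end{proof}

\begin{lemma}[Total Overestimation]\label{lem:over}
With the sum on the left taken over the rounds in which the arm is pulled,
\[
\E\sum_t\big(U(t)-r(t)-(2d+1)\alpha\big)_+\le C_d\Big(\eps\,\E\sum_iN_i+\frac{D+\log^8Q}\eps\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:notgood}, at most $\Gamma_{i,1}$ pulls of epoch $i$ are good for no $b$. Each of them contributes at most $2$. Assign every other pull to the largest $b$ for which it is $b$-good. A pull assigned to $b$ is not $2b$-good, so there are at most $2b\,\Gamma_{i,2b}$ such pulls. By Lemma~\ref{lem:good}, epoch $i$ contributes at most
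\begin{equation}\label{eq:epoch}
2\Gamma_{i,1}+2d\eps N_i+8d\,\zeta_i\sum_{b\le N_i}\Gamma_{i,2b}\,b\,\rho(b,N_i/b).
\end{equation}

Let $w_i=\max\{1,N_i\eps^2\}$ and $y=b\eps^2\le w_i$. Then $b\rho(b,N_i/b)\le2\eps^{-1}\sqrt{y\log(2w_i\kappa_b/y)}$. We use $\log x\le4x^{1/4}$. If $y\le1$, the square root is at most $Cy^{1/4}w_i^{1/8}$. If $1\le y\le w_i$, it is at most $Cy^{1/2}w_i^{1/8}\le Cy^{-1/8}w_i^{3/4}$. In both cases,
\[
b\,\rho(b,N_i/b)\le C\eps^{-1}\kappa_b^{-1/8}w_i^{3/4}.
\]
Young's inequality gives $\zeta\,\Gamma\,w^{3/4}\le\zeta^8+\Gamma^8+w$. So the last term of \eqref{eq:epoch} is at most
\[
\frac{C_d}\eps\sum_b\kappa_b^{-1/8}\big(\zeta_i^8+\Gamma_{i,2b}^8+1+N_i\eps^2\big).
\]
Sum over $i$ and take expectations. The lemma follows from \eqref{eq:amortize}, Lemma~\ref{lem:noise} and $\eps\le1$.
\end{proof}

\subsection{Combining the Arms}
Let $t\in\mathcal A$, and let $a^*$ be an optimal arm in round $t$, chosen deterministically. Since $U_{A_t}(t)\ge U_{a^*}(t)$ and $2(2d+1)\le6d$,
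\begin{align*}
\big(\Delta_{A_t}(t)-6d\alpha\big)_+\le{}&\big(r_{a^*}(t)-U_{a^*}(t)-(2d+1)\alpha\big)_+\\
&+\big(U_{A_t}(t)-r_{A_t}(t)-(2d+1)\alpha\big)_+.
\end{align*}
By Lemmas~\ref{lem:noise} and~\ref{lem:under}, the first term has expectation at most $C_d\eps$. No union bound over arms or rounds is needed, because $a^*$ is not random. We sum the second term arm by arm, using Lemma~\ref{lem:over}. The total number of pulls is at most $n$, and $\lceil n/H_a\rceil\le n/H_a+\log^8Q_a$. This proves the proposition. \hfill$\square$

\section{Proof of Proposition \ref{prop:ba}: The BA Policy}\label{app:ba}
\subsection{Preliminaries}
Every type has $d\le j$ and $j\ge21$. Hence, summing over all types,
\begin{equation}\label{eq:weights}
\sum_{(d,j)}p_j\le\sum_{(d,j)}\omega_j\le\sum_{j\ge21}j^{-2}\le\frac1{20}.
\end{equation}

Until the last subsection we study one tenure, with incumbent $(d_0,i)$, and condition on the history before its first round $u$. Later rewards are independent of that history. We imagine that the inner loop of Algorithm~\ref{alg:ba} continues to round $T$ regardless of the scores. Let $v$ be the first round after which a score exceeds $20\eta_iT$, or $v=T$ if there is none. The actual tenure is $[u,v]$.

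Let $\Delta_t^{\rm inc}$ be the gap of the incumbent's recommendation. Put
\[
e_t=c_t\Delta_t^{\rm inc},\qquad R_W=\sum_{t\in W}e_t,\qquad R=\sum_{t=u}^Te_t.
\]
The sequence $(e_t)$ is determined by the coins, the incumbent's private randomness, and the reward vectors of the rounds with $c_t=1$. In particular, it is independent of the marks.

For a marked audit of type $(d,j)$, define its {\it unstopped run} by ignoring its solvency condition and using the same coins and reward vectors. This run agrees with the actual one until the balance first reaches $-2\theta_j$ or less. After that point, the actual balance is frozen and adds nothing to the score. Let $\Delta_t^{\rm ch}$ be the gap of the challenger's recommendation. In the unstopped run, the balance is at all times
\begin{equation}\label{eq:balance}
X=\sum e_t-\sum(1-c_t)\Delta_t^{\rm ch}+\sum(1-2c_t)\big(r^*(t)+\xi_t\big).
\end{equation}
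Here the sums are over the rounds owned so far, and $\xi_t$ is the noise of the arm played in that run.

Call a marked audit {\it noisy} if the last sum in \eqref{eq:balance} ever reaches $\theta_j$ in absolute value. Given the marks and the past, each term of that sum has moment generating function at most $\cosh(y)e^{y^2/2}\le e^{y^2}$ at $y$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:noisy}
\Prob(\text{noisy}\mid\text{marks})\le2e^{-\theta_j^2/(4m_j)}=2e^{-\eta_j^2m_j}\le2e^{-j^9}=:\delta_j.
\end{equation}
Each type has at most $T/m_j\le4^j$ windows, and $\sum_{j\ge21}j4^j\delta_j\le\frac1{20}$.

\subsection{The Cost of Auditing}
\begin{lemma}[Audits Are Cheap]\label{lem:cost}
The expected regret in the tenure is at most $2\,\E\sum_{t=u}^ve_t+\sqrt{kT}$.
\end{lemma}
\begin{proof}
Condition on the marks, the past and the recommendations in round $t$. These determine whether $t\le v$. If the round has no solvent owner, its regret is $\Delta_t^{\rm inc}$. Otherwise, its expected regret is $\frac12(\Delta_t^{\rm inc}+\Delta_t^{\rm ch})$, and the expected change in the owner's balance is $\frac12(\Delta_t^{\rm inc}-\Delta_t^{\rm ch})$. In both cases, $2e_t$ has conditional mean $\Delta_t^{\rm inc}$. So the expected regret equals $2\,\E\sum_{t=u}^ve_t$ minus the expected sum of all actual balances at the end of round $v$.

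The balance of a marked audit with window $W$ never falls below $-2\theta_j-\max_{t\in W}|Y_t|$. Given the marks, $\E Y_t^2\le2$, so this maximum has mean at most $\sqrt{2m_j}\le\theta_j$. By \eqref{eq:weights}, the balances contribute at most
\[
\sum_{(d,j)}\frac T{m_j}\,p_j\cdot3\theta_j=6\sqrt{kT}\sum_{(d,j)}\omega_j\le\sqrt{kT}.\qedhere
\]
\end{proof}

\subsection{Correct Incumbents}
\begin{lemma}[False Dismissals Are Unlikely]\label{lem:survive}
If $d_0=d^*$ and $i\ge j^*$, then the incumbent is dismissed with probability at most $\frac14$.
\end{lemma}
\begin{proof}
Applying (H1) conditionally on the coins gives $\E R\le\eta_iT$. Hence $\Prob(R>10\eta_iT)\le\frac1{10}$.

With probability at least $\frac{19}{20}$, no audit is noisy. On that event, \eqref{eq:balance} shows that the score $S_{d,j}$ never exceeds
\[
\hat S_{d,j}=\sum_W\one\{\text{the audit of type $(d,j)$ on $W$ is marked}\}\,\min\{R_W/p_j,\ \omega_j\eta_iT\}.
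\]
Given $(e_t)$, this is a sum of independent terms, with mean at most $R$ and variance at most $\omega_j\eta_iTR$. By Chebyshev's inequality and \eqref{eq:weights},
\[
\Prob\big(\hat S_{d,j}>R+10\eta_iT\text{ for some type}\big)\le\sum_{(d,j)}\frac{\omega_j\,\E R}{100\,\eta_iT}\le\frac1{100}.
\]
Outside the three unlikely events, no score exceeds $20\eta_iT$. Their probabilities sum to less than $\frac14$.
\end{proof}

\subsection{Arbitrary Incumbents}
\begin{lemma}[Detection at One Scale]\label{lem:detect}
Let $j\ge j^*$ with $\eta_j\le2$, and let $\Lambda\ge0$. Summing over the windows of type $(d^*,j)$,
\[
\E\sum_{W:\,\min W\le v}\min\{(R_W-6\theta_j)_+,\ \Lambda\}\le C\Big(\eta_iT+\frac\Lambda{p_j\omega_j}\Big).
\]
\end{lemma}
\begin{proof}
Let $F_W$ be the amount that the audit of type $(d^*,j)$ on $W$ adds to its score, with $F_W=0$ if it is unmarked. Put
\[
\bar F_W=\min\Big\{\frac{(R_W-6\theta_j)_+}{2p_j},\ \omega_j\eta_iT\Big\}.
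\]
Fix $W$. Let $\mathcal G$ be generated by
\begin{itemize}
\item all coins and the incumbent's private randomness;
\item the reward vectors of the rounds before $W$ and of all rounds with $c_t=1$;
\item the marks and private randomness of the audits that begin before $W$.
\end{itemize}
Then $(e_t)$ and the event $\{\min W\le v\}$ are $\mathcal G$-measurable. Condition on $\mathcal G$, and consider three events in turn.
\begin{enumerate}
\item The audit is marked. This has probability $p_j$.
\item The sum of $e_t$ over the rounds that it owns is at least $R_W/2$. The window lengths are nonincreasing powers of two, so any audit that could take a round from it has its window inside $W$. The marks of those audits are independent of $\mathcal G$ and of the first event. By \eqref{eq:weights}, each round is taken with probability at most $\frac1{20}$. By Markov's inequality, the second event has conditional probability at least $\frac12$.
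\item In the unstopped run, the challenger's total gap on its active rounds is at most $\theta_j$. Given $\mathcal G$ and all marks, these rounds form a fixed subset of $W$, and their rewards keep their original law. By (H1), the total has mean at most $\eta_jm_j=\theta_j/2$. So the third event has conditional probability at least $\frac12$.
\end{enumerate}
Suppose that all three events occur and the audit is not noisy. By \eqref{eq:balance}, it stays solvent and ends with $X\ge R_W/2-2\theta_j$. Then $F_W\ge\bar F_W$. Together with \eqref{eq:noisy}, this yields
\[
\E\big[F_W\one\{\min W\le v\}\big]\ge\frac{p_j}4\,\E\big[\bar F_W\one\{\min W\le v\}\big]-p_j\delta_j\omega_j\eta_iT.
\]

The windows that end before $v$ add at most $20\eta_iT$ to the score, and at most one window contains $v$. Thus $\sum_{\min W\le v}F_W\le21\eta_iT$. Summing the last display over at most $4^j$ windows gives
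\[
\E\sum_{\min W\le v}\bar F_W\le C\eta_iT/p_j.
\]
Finally, $\min\{(R_W-6\theta_j)_+,\Lambda\}\le\big(2p_j+\Lambda/(\omega_j\eta_iT)\big)\bar F_W$.
\end{proof}

Using this lemma for every $j$ would multiply $\eta_iT$ by the number of scales. We use only a bounded number of widely spaced scales, and pay for the spacing through $\Lambda$. Put $s^*=d^*+j^*$.

\begin{lemma}[Regret in One Tenure]\label{lem:tenure}
Let $s=\max\{d_0+i,s^*\}$. The expected regret in the tenure is at most
\[
24\,\eta_{j^*}\,\E[v-u+1]+C_\lambda\big(2^i+s^{15}2^{s/2}\big)\sqrt{kT}.
\]
\end{lemma}
\begin{proof}
Let $j(l)=j^*+l\lceil s/2\rceil$ and $a_l=12\eta_{j(l)}$. Let $h\ge0$ be the least integer with $\eta_{j(h)}\ge\min\{2,\eta_{\lambda j^*+d_0}\}$. Since $\lambda j^*+d_0\le(\lambda+1)s$, we have $h\le2\lambda+2$. For $l<h$, we have $\eta_{j(l)}<2$ and $j(l)\le(\lambda+1)s$.

Define partitions $\mathcal P_0,\dots,\mathcal P_h$ of $[u,v]$ as follows. The partition $\mathcal P_h$ consists of single rounds. For $l<h$, the partition $\mathcal P_l$ consists of the windows of length $m_{j(l)}$ contained in $[u,v]$, together with at most one shorter final piece. Each $\mathcal P_{l+1}$ refines $\mathcal P_l$.

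We now reduce the sequence $(e_t)_{u\le t\le v}$ in steps $l=h,h-1,\dots,0$. In step $l$, on each piece of $\mathcal P_l$ where the current average exceeds $a_l$, we scale the sequence down so that the average equals $a_l$. The final sequence sums to at most $a_0(v-u+1)$. It remains to bound the amounts removed.

Step $h$ removes $\sum_t(e_t-a_h)_+$. This is zero if $\eta_{j(h)}\ge2$. Otherwise $a_h\ge\eta_{\lambda j^*+d_0}$, and (H2), applied conditionally on the coins, bounds its mean by $\eta_iT$.

Consider a step $l<h$, and write $j=j(l)$. Before this step, the sum on each piece of $\mathcal P_l$ is at most $\Lambda_l:=a_{l+1}m_j$. Since $a_lm_j=6\theta_j$, the amount removed from a full window $W$ is at most $\min\{(R_W-6\theta_j)_+,\Lambda_l\}$. The amount removed from the final piece is at most $\Lambda_l$. By Lemma~\ref{lem:detect}, the expected total is at most $C(\eta_iT+\Lambda_l/(p_j\omega_j))$. As $\eta_j<2$, we have $m_j\le2j^9k/\eta_j^2$, and therefore
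\[
\frac{\Lambda_l}{p_j\omega_j}=12\cdot2^{\lceil s/2\rceil}\eta_jm_j\,2^jj^6\le24\cdot2^{\lceil s/2\rceil}j^{15}\sqrt{kT}\le C_\lambda s^{15}2^{s/2}\sqrt{kT}.
\]

Add the bounds for the $h+1$ steps, use $\eta_iT=2^i\sqrt{kT}$, and apply Lemma~\ref{lem:cost}.
\end{proof}

\subsection{Summing over Tenures}
Let {\it stage} $\nu$ consist of the types $(d_0,i)$ with $d_0+i=\nu$. It has at most $\nu$ types, and their values $2^i$ sum to at most $2^\nu$. Each stage $\nu\ge s^*$ contains the type $(d^*,\nu-d^*)$, to which Lemma~\ref{lem:survive} applies. So stage $\nu$ is reached with probability at most $4^{-(\nu-s^*)_+}$.

The lengths of the tenures sum to $T$. Writing $s_\nu=\max\{\nu,s^*\}$, Lemma~\ref{lem:tenure} bounds the total regret by
\[
24\,\eta_{j^*}T+C_\lambda\sqrt{kT}\sum_{\nu\ge1}4^{-(\nu-s^*)_+}\big(2^\nu+s_\nu^{16}2^{s_\nu/2}\big).
\]
The terms with $\nu\le s^*$ sum to at most $2^{s^*+1}+(s^*)^{17}2^{s^*/2}\le C2^{s^*}$. The remaining terms sum to at most $C\sum_{\nu>s^*}4^{s^*-\nu}2^\nu\le C2^{s^*}$. Since $\eta_{j^*}T\le2^{s^*}\sqrt{kT}$, the proposition follows. \hfill$\square$

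\section{Proof of Corollary \ref{cor:gap}: Smooth Gaps}\label{app:gap}
We use the following result of \citet[Theorem 1]{zimmert2021}. For adversarial rewards in $[0,1]$, the Tsallis-INF policy, which does not know the horizon, has expected regret at most $4\sqrt{kn}+1$ against any fixed arm after any number $n$ of rounds.

Let $j_0(d)=\max\{d,21\}$. Let $\pi_{d,j}$ run Tsallis-INF on its active rounds, and restart it after every $H=\lceil400k/\eta_j^2\rceil$ rounds of $I$. Put $d^*=\lceil\beta\rceil$ and $J=2(402d^*)^{d^*}$, and let $j^*$ be the least $j\ge j_0(d^*)$ that satisfies \eqref{eq:jstar}.

We first check (H1), which is trivial if $\eta_j>2$. So let $j\ge j^*$ and $\eta_j\le2$. Then $k\le H\le402\cdot4^{-j}T\le m_j$ and $d^*H\le T$. Each period between restarts lies in an interval of $d^*H$ rounds of $[T]$. By the pigeonhole principle, some arm $a$ is optimal in at least $d^*$ of those rounds.

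As in \citet{suk2025}, Rolle's theorem shows that each of $f_a,f_a',\dots,f_a^{(d^*-1)}$ vanishes somewhere on the corresponding interval of normalized time. Integrating repeatedly, we find that
\[
\Delta_a(t)\le L(d^*H/T)^\beta\le\eta_j/2
\]
throughout the period. The expected regret against arm $a$ in the period is at most $5\sqrt{kH}\le\eta_jH/4$. The total expected regret is therefore at most $\eta_j|I|/2+\eta_j(|I|+H)/4$, which gives (H1).

For (H2), the assumption $L\ge(k/T)^{1/4}$ and \eqref{eq:jstar} give $2^{(2\beta+1)j^*}\ge2(T/k)^{1/4}$. With $\lambda=4d^*+2$ we get $\eta_{\lambda j^*}\ge4$, so the left side of (H2) vanishes. Proposition~\ref{prop:ba} now gives the claimed rate, as in the last step of the proof of Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
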